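# A SHORT PROOF OF THE POLYAK–JUDITSKY AVERAGING THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorems of Polyak and Juditsky on almost sure convergence and asymptotic normality of averaged stochastic approximation. The setting is theirs: martingale-difference noise under second moment conditions, a stable linear part, and slowly varying steps that need not be monotone. The nonlinear case also requires a Lyapunov function and a summability condition on the steps. The proof rests on two one-step inequalities. It needs neither estimates of matrix products nor a mean square rate for the iterates. Two conditions that the original nonlinear proof uses, but its statement omits, are made explicit: the steps are square summable, and the Lyapunov drift stays away from zero on compact sets that exclude the root. The bound on a constant step in the linear case is corrected. Examples show that the printed statements fail without these three amendments.

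**Key words.** stochastic approximation, averaging, asymptotic normality, almost supermartingales

**AMS subject classifications.** 62L20, 60F05, 60G42

## 1. Introduction

The Robbins–Monro procedure [12] finds a root $x^*$ of a function that is observed with noise. Ruppert [14] and Polyak [10] discovered that the procedure becomes asymptotically efficient if it is run with slowly decreasing steps $\gamma_t$ and its iterates $x_t$ are averaged. The standard form of this result is due to Polyak and Juditsky [11, Theorems 1 and 2].

Two methods of proof are in common use. The first, that of [11], represents the averaged error as a weighted sum of the disturbances; see also [2, § 12.3]. The weights are sums of matrix products. They are controlled by exponential bounds on the products and by comparison of sums with integrals. The nonlinear case requires, in addition, the rate $E|x_t-x^*|^2=O(\gamma_t)$ for a stopped process.

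The second method sums the recursion by parts [9], [1], [3]. It is the shortest earlier argument known to us. It leaves three random remainders, each of which is estimated through a rate of convergence for $x_t$. One of these estimates needs more regularity of the steps than is assumed in [11] (see § 3).

The proof below covers the general steps of [11] and uses neither the product estimates nor the rate. It applies one device twice: a one-step contraction is rescaled so that it can be summed. Applied backward in time to the weights, this gives a scalar inequality from which the whole linear theorem follows. Applied forward in time to the Lyapunov function, it disposes of the single nonlinear remainder. The main outside tools are the martingale central limit theorem and the Robbins–Siegmund theorem, both of which are also used in [11].

Several ingredients have predecessors. The weights, and the properties of them stated in our Lemma 1, come from [11, Lemmas 1 and 2]. Li, Liang, and Zhang [7, Appendix A.8] express the weights through the increments of $1/\gamma_t$ and then estimate the products. Kong and Srikant [6, Appendix A.2] bound averaging weights by a recursion and induction, for polynomial steps. Dividing a contraction by the step and telescoping is familiar from convex optimization [5]. The Robbins–Siegmund theorem is applied to rescaled Lyapunov functions in [15], [8] to obtain almost sure rates. What we add is the derivation of both properties of the weights from the single inequality (A5), and the scaling in Lemma 2, which matches the step condition of [11] exactly.

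Our statements differ from the printed ones in three places. In each place we assume only a property that the proof in [11] already uses, and without which the printed statement is false.

Section 2 states the linear theorem, and § 3 states the main, nonlinear theorem. Section 4 concerns the three amendments. All proofs are collected in the Appendix. The applications in [11, §§ 4, 5] consist of checking the hypotheses of the main theorem, and we do not revisit them.

## 2. Linear problem

Throughout, $x_0\in R^N$ and the steps $\gamma_t>0$ are nonrandom, and the disturbances $\xi_t$ are adapted to a filtration $(\mathfrak F_t)$. We write $E_t$ for $E(\cdot\,|\,\mathfrak F_t)$, $|\cdot|$ for the Euclidean norm, and $\mathbf 1(\cdot)$ for an indicator. The solution $x^*$ of $Ax=b$ is estimated by

$$x_t=x_{t-1}-\gamma_t(Ax_{t-1}-b+\xi_t),\qquad \bar x_n=\frac1n\sum_{t=0}^{n-1}x_t. \tag{1}$$

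*Assumption 2.1.* Every eigenvalue $\lambda_i$ of $A$ has a positive real part.

*Assumption 2.2.* One of the following holds:

$$\gamma_t\equiv\gamma,\qquad 0<\gamma<2\min_i\frac{\operatorname{Re}\lambda_i}{|\lambda_i|^2}; \tag{2}$$

$$\gamma_t\to0,\qquad \frac{\gamma_t-\gamma_{t+1}}{\gamma_t}=o(\gamma_t). \tag{3}$$

*Commentary.* The bound in (2) says exactly that $I-\gamma A$ has spectral radius less than one. This is the property used in [11], although the bound printed there is $2/\min_i\operatorname{Re}\lambda_i$. Condition (3) gives $\gamma_t/\gamma_{t+1}=1+o(\gamma_t)$. Hence in both cases, with the convention $\gamma_0=1$,

$$e_t:=\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\to0. \tag{4}$$

*Assumption 2.3.* The $\xi_t$ are martingale differences, and $\sup_tE_{t-1}|\xi_t|^2<\infty$ a.s.

*Assumption 2.4.* As $C\to\infty$,

$$\limsup_{t\to\infty}E_{t-1}|\xi_t|^2\mathbf 1(|\xi_t|>C)\xrightarrow{P}0.$$

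*Assumption 2.5.* For a positive definite matrix $S$,

(a) $E_{t-1}\xi_t\xi_t^T\xrightarrow{P}S$;

(b) the matrices $E\xi_t\xi_t^T$ exist and tend to $S$.

THEOREM 1. *Suppose that Assumptions* 2.1–2.3 *hold, and put* $V=A^{-1}S(A^{-1})^T$.

(a) *Under Assumptions* 2.4 *and* 2.5(a), $\sqrt n(\bar x_n-x^*)\xrightarrow{D}N(0,V)$.

(b) *Under Assumption* 2.5(b), $nE(\bar x_n-x^*)(\bar x_n-x^*)^T\to V$.

(c) *If the* $\xi_t$ *are independent and identically distributed, then* $\bar x_n\to x^*$ *a.s.*

The proof treats constant and vanishing steps together and never estimates the iterates $x_t$ themselves. Part (c) is obtained in [11] by a fourth moment computation. Our argument for it uses only the first moment of the noise.

## 3. Nonlinear problem

Now let $x^*$ be the root of a Borel function $R:R^N\to R^N$, and consider

$$x_t=x_{t-1}-\gamma_t(R(x_{t-1})+\xi_t),\qquad \bar x_n=\frac1n\sum_{t=0}^{n-1}x_t. \tag{5}$$

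*Assumption 3.1.* There is a function $U:R^N\to R^1$ with a Lipschitz gradient such that $U(0)=0$ and $U(x)\ge\alpha|x|^2$ for some $\alpha>0$. The drift

$$h(x)=\nabla U(x-x^*)^TR(x)$$

is positive for $x\ne x^*$. For some $\mu,\varepsilon>0$, we have $h(x)\ge\mu U(x-x^*)$ whenever $|x-x^*|\le\varepsilon$.

*Assumption 3.2.* There are a matrix $G$ whose eigenvalues have positive real parts and constants $K_1$ and $0<\lambda\le1$ such that, in a neighborhood of $x^*$,

$$|R(x)-G(x-x^*)|\le K_1|x-x^*|^{1+\lambda}. \tag{6}$$

*Assumption 3.3.* The $\xi_t$ are martingale differences, and for a constant $K_2$,

$$E_{t-1}|\xi_t|^2+|R(x_{t-1})|^2\le K_2(1+|x_{t-1}|^2)\quad\text{a.s.} \tag{7}$$

Moreover, $\xi_t=\xi_t(0)+\zeta_t$, where $E_{t-1}\xi_t(0)=0$ and

$$E_{t-1}\xi_t(0)\xi_t(0)^T\xrightarrow{P}S>0\quad(t\to\infty),$$

$$\sup_tE_{t-1}|\xi_t(0)|^2\mathbf 1(|\xi_t(0)|>C)\xrightarrow{P}0\quad(C\to\infty).$$

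For all large $t$, $E_{t-1}|\zeta_t|^2\le\delta(x_{t-1}-x^*)$ a.s., where $\delta(x)\to0$ as $x\to0$.

*Assumption 3.4.* The steps satisfy $(\gamma_t-\gamma_{t+1})/\gamma_t=o(\gamma_t)$ and

$$\sum_{t=1}^\infty\gamma_t^{(1+\lambda)/2}\,t^{-1/2}<\infty. \tag{8}$$

*Assumption 3.5.* (a) The drift $h$ is bounded away from zero on every compact set that does not contain $x^*$.

(b) $\sum_t\gamma_t^2<\infty$.

*Commentary.* Assumptions 3.1–3.4 are those of [11], with the Lyapunov function and $\delta$ written consistently as functions of $x-x^*$. Formula (10) of [11] is misprinted; (8) is the form that appears in the proof there and in its Assumptions 4.7 and 5.6.

Assumption 3.5 is not listed in [11], but both parts are used there. Part (a) is needed for inequality (A13) of that paper. Part (b) is asserted, as a consequence of the step condition, in Part 1 of the proof of its Theorem 2.

Part (a) is automatic when $R$ is continuous. Part (b) is automatic when the steps are nonincreasing. Indeed, with $p=(1+\lambda)/2\le1$, the numbers $\gamma_n^p\sqrt n$ are then bounded by the sum $K$ of the series (8). Thus $\gamma_n^{2p}\le K\gamma_n^pn^{-1/2}$ is summable, and so is $\gamma_n^2$.

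THEOREM 2. *Under Assumptions* 3.1–3.5, *both* $x_n$ *and* $\bar x_n$ *tend to* $x^*$ *almost surely, and*

$$\sqrt n(\bar x_n-x^*)\xrightarrow{D}N(0,V),\qquad V=G^{-1}S(G^{-1})^T.$$

For comparison, put $\Delta_t=x_t-x^*$ and $r_t=R(x_{t-1})-G\Delta_{t-1}$. Summation by parts in (5) gives

$$nG(\bar x_n-x^*)=\Delta_0-\sum_{t=1}^n\xi_t-\sum_{t=1}^nr_t-\frac{\Delta_n}{\gamma_n}+\sum_{t=1}^ne_t\Delta_{t-1}.$$

The second method of § 1 shows that $\Delta_t$ has order $\gamma_t^{1/2}$ in a localized mean square sense [3, Proposition 3.1] and inserts this bound into the last three terms. The final term then calls for the extra condition [3, AVER3]

$$n^{-1/2}\sum_{t=1}^n\gamma_t^{1/2}|e_{t+1}|\to0.$$

The steps $1/\gamma_t=t^{2/3}+\frac12(-1)^tt^{-1/12}$ are admissible in Theorem 2 with $\lambda=1$, yet for them this expression grows like $n^{1/12}$. In our proof the last two terms do not arise, and $\sum|r_t|$ is bounded without the mean square rate.

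## 4. Necessity of the amendments

None of the three changes can be omitted. The following proposition is not used in proving Theorems 1 and 2.

PROPOSITION 3. *In each of the following situations there is an example in which* $\bar x_n$ *does not converge to* $x^*$ *almost surely.*

(a) *Assumptions* 2.1 *and* 2.3–2.5 *hold, the* $\xi_t$ *are independent and identically distributed, and* $\gamma_t\equiv\gamma<2/\min_i\operatorname{Re}\lambda_i$.

(b) *Assumptions* 3.1–3.4 *and* 3.5(b) *hold.*

(c) *Assumptions* 3.1–3.4 *and* 3.5(a) *hold,* $R$ *is smooth, and* $\gamma_t\to0$.

## Appendix

We write $\Delta_t=x_t-x^*$ and $\bar\Delta_n=n^{-1}\sum_{t=0}^{n-1}\Delta_t$. The letter $K$ stands for nonrandom constants that do not depend on $t$ or $n$. Two classical theorems are used.

*Robbins–Siegmund theorem* [13]. Let $Z_t\ge0$ be $\mathfrak F_t$-measurable, let $\beta_t,f_t,g_t\ge0$ be $\mathfrak F_{t-1}$-measurable, and suppose that

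$$E_{t-1}Z_t\le(1+\beta_t)Z_{t-1}+f_t-g_t.$$

If $\sum(\beta_t+f_t)<\infty$ a.s., then almost surely $Z_t$ has a finite limit and $\sum g_t<\infty$.

*Martingale central limit theorem* [4, Corollary 3.1, with the Cramér–Wold device]. For each $n$, let $X_{n1},\dots,X_{nn}$ be martingale differences with respect to $(\mathfrak F_t)$. Suppose that, for a nonrandom matrix $V$ and every $\eta>0$,

$$\sum_{t=1}^nE_{t-1}X_{nt}X_{nt}^T\xrightarrow{P}V,\qquad\sum_{t=1}^nE_{t-1}|X_{nt}|^2\mathbf 1(|X_{nt}|>\eta)\xrightarrow{P}0.$$

Then $\sum_tX_{nt}\xrightarrow{D}N(0,V)$. (The square integrability required in [4] is obtained by multiplying $X_{nt}$ by $\mathbf 1(E_{t-1}|X_{nt}|^2\le1)$. By the second condition, this changes nothing with probability tending to one.)

We begin with the weights. For a fixed horizon $n$, define matrices $B_t=B_t^n$ backward in time by

$$B_n=0,\qquad\frac{B_{t-1}}{\gamma_{t-1}}=I+\frac{B_t}{\gamma_t}(I-\gamma_tA),\quad t=n,\dots,1. \tag{A1}$$

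LEMMA 1. *If* $\Delta_t=(I-\gamma_tA)\Delta_{t-1}-\gamma_tu_t$ *for some vectors* $u_t$, *then*

$$n\bar\Delta_n=B_0^n\Delta_0-\sum_{t=1}^nB_t^nu_t. \tag{A2}$$

*Under Assumptions* 2.1 *and* 2.2,

$$\sup_{0\le t\le n<\infty}\|B_t^n\|<\infty,\qquad\frac1n\sum_{t=1}^n\|B_t^n-A^{-1}\|\to0. \tag{A3}$$

**Proof of Lemma 1.**

*Part 1.* Identity (A2) holds.

*Proof.* Applying both sides of (A1) to $\Delta_{t-1}$ gives

$$\frac{B_{t-1}\Delta_{t-1}}{\gamma_{t-1}}-\frac{B_t\Delta_t}{\gamma_t}=\Delta_{t-1}+B_tu_t.$$

Sum over $t=1,\dots,n$, recalling that $\gamma_0=1$ and $B_n=0$.

*Part 2.* Relations (A3) hold.

*Proof.* We are free to choose the matrix norm. Take $\gamma$ as in (2), equal to the step if the step is constant. The vector norm $|x|_*=\sum_{k\ge0}|(I-\gamma A)^kx|$ satisfies $|(I-\gamma A)x|_*=|x|_*-|x|$. Hence, in the induced operator norm, $\|I-\gamma A\|=1-c\gamma$ for some $c>0$. By convexity, $\|I-sA\|\le1-cs$ for $0\le s\le\gamma$. In view of (4), there is an $m$ such that

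$$\|I-\gamma_tA\|\le1-c\gamma_t,\qquad2|e_t|\le c\qquad(t>m). \tag{A4}$$

It suffices to consider $n>m$. Subtracting $A^{-1}/\gamma_{t-1}$ from (A1), we find

$$\frac{B_{t-1}-A^{-1}}{\gamma_{t-1}}=\frac{B_t-A^{-1}}{\gamma_t}(I-\gamma_tA)+e_tA^{-1}.$$

So the numbers $w_t=\|B_t-A^{-1}\|/\|A^{-1}\|$ satisfy $w_n=1$ and

$$\frac{w_{t-1}}{\gamma_{t-1}}\le\Big(\frac1{\gamma_t}-c\Big)w_t+|e_t|\qquad(m<t\le n). \tag{A5}$$

If $w_t\le1$, the right side is at most $1/\gamma_{t-1}-c+2|e_t|\le1/\gamma_{t-1}$, so $w_{t-1}\le1$. Thus $w_t\le1$ for $m\le t\le n$. The remaining matrices $B_0,\dots,B_{m-1}$ are images of $B_m$ under affine maps that do not depend on $n$. This proves the first relation.

For the second, sum (A5) and use (4):

$$c\sum_{t=m+1}^nw_t\le\frac1{\gamma_n}+\sum_{t=1}^n|e_t|\le1+2\sum_{t=1}^n|e_t|=o(n).\qquad\square$$

**Proof of Theorem 1.** Lemma 1 with $u_t=\xi_t$ gives

$$\sqrt n\,\bar\Delta_n=\frac{B_0^n\Delta_0}{\sqrt n}-M_n,\qquad M_n=\frac1{\sqrt n}\sum_{t=1}^nB_t^n\xi_t. \tag{A6}$$

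The first term is nonrandom and tends to zero.

*Part 1.* Under Assumptions 2.1–2.4 and 2.5(a), $M_n\xrightarrow{D}N(0,V)$. Hence (a) holds.

*Proof.* Put $X_{nt}=n^{-1/2}B_t^n\xi_t$ and $S_t=E_{t-1}\xi_t\xi_t^T$. Since the weights are bounded,

$$\Big\|\frac1n\sum_{t=1}^nB_t^nS_t(B_t^n)^T-V\Big\|\le\frac Kn\sum_{t=1}^n\|B_t^n-A^{-1}\|+\frac Kn\sum_{t=1}^n\|S_t-S\|, \tag{A7}$$

$$\sum_{t=1}^nE_{t-1}|X_{nt}|^2\mathbf 1(|X_{nt}|>\eta)\le\frac{K^2}n\sum_{t=1}^nE_{t-1}|\xi_t|^2\mathbf 1(K|\xi_t|>\eta\sqrt t).$$

The first of the three averages on the right tends to zero by (A3). By Assumptions 2.3, 2.4, and 2.5(a), each of the other two is an average of variables $a_t\ge0$ with $a_t\xrightarrow{P}0$ and $\sup_ta_t<\infty$ a.s. Such an average tends to zero in probability. Indeed, for $\theta>0$,

$$P\Big(\frac1n\sum_{t=1}^na_t>\theta\Big)\le P\Big(\sup_ta_t>C\Big)+\frac1{\theta n}\sum_{t=1}^nE\min(a_t,C),$$

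and we let $n\to\infty$ and then $C\to\infty$. The martingale central limit theorem now applies.

*Part 2.* Assertion (b) holds.

*Proof.* Martingale differences are centered and orthogonal. Thus $EM_n=0$, and (A7) with $E\xi_t\xi_t^T$ in place of $S_t$ shows that $EM_nM_n^T\to V$.

*Part 3.* Assertion (c) holds.

*Proof.* By (A2) and the boundedness of the weights, for every $C$,

$$|\bar\Delta_n|\le\frac Kn\Big(1+\Big|\sum_{t=1}^n\xi_t\Big|+C\sum_{t=1}^n\|B_t^n-A^{-1}\|+\sum_{t=1}^n|\xi_t|\mathbf 1(|\xi_t|>C)\Big).$$

The strong law of large numbers and (A3) give $\limsup|\bar\Delta_n|\le KE|\xi_1|\mathbf 1(|\xi_1|>C)$ a.s. Let $C\to\infty$ through the integers. $\square$

The nonlinear problem requires one more lemma.

LEMMA 2. *Under Assumptions* 3.1–3.5, *the errors of algorithm* (5) *satisfy, almost surely,*

$$\Delta_t\to0,\qquad\sum_{t=1}^\infty t^{-1/2}|\Delta_{t-1}|^{1+\lambda}<\infty.$$

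**Proof of Lemma 2.** Put $U_t=U(\Delta_t)$. The Lipschitz property of $\nabla U$, inequality (7), and the bound $U(x)\ge\alpha|x|^2$ give

$$E_{t-1}U_t\le U_{t-1}-\gamma_th(x_{t-1})+K\gamma_t^2(1+U_{t-1}).$$

Since $h\ge0$ and $\sum\gamma_t^2<\infty$, the Robbins–Siegmund theorem shows that $U_t$ converges a.s. In particular, almost every trajectory is bounded. By Assumptions 3.1 and 3.5(a), on each bounded set $h(x)$ is at least a positive multiple of $U(x-x^*)$. Hence there are $c>0$ and $C<\infty$, depending on the trajectory, such that

$$E_{t-1}U_t\le(1-2c\gamma_t)U_{t-1}+C\gamma_t^2. \tag{A8}$$

Let $p=(1+\lambda)/2$ and $q_t=\gamma_t^{p-2}t^{-1/2}$. This factor is chosen so that $q_t\gamma_t^2$ is the general term of (8). By (4), for all large $t$,

$$q_{t-1}/q_t\ge(\gamma_t/\gamma_{t-1})^{2-p}=(1-e_t\gamma_t)^{2-p}\ge1-c\gamma_t.$$

Multiplying (A8) by $q_t$, we obtain, on almost every trajectory and for all large $t$,

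$$D_t:=E_{t-1}(q_tU_t)-q_{t-1}U_{t-1}\le t^{-1/2}\big(C\gamma_t^p-c\gamma_t^{p-1}U_{t-1}\big). \tag{A9}$$

By (8), the positive parts $D_t^+$ are summable a.s. Apply the Robbins–Siegmund theorem with $Z_t=q_tU_t$, $\beta_t=0$, $f_t=D_t^+$, and $g_t=D_t^-$. (The variable $D_t$ is $\mathfrak F_{t-1}$-measurable, so the randomness of $c$ and $C$ plays no role.) It follows that $\sum|D_t|<\infty$, and then (A9) gives

$$\sum_tt^{-1/2}\gamma_t^{p-1}U_{t-1}<\infty\quad\text{a.s.}$$

Considering the cases $U_{t-1}\le\gamma_t$ and $U_{t-1}>\gamma_t$, we see that $U_{t-1}^p\le\gamma_t^p+\gamma_t^{p-1}U_{t-1}$. Therefore $\sum t^{-1/2}U_{t-1}^p<\infty$ a.s., which also forces the limit of $U_t$ to be zero. Both assertions now follow from $\alpha|\Delta_t|^2\le U_t$. $\square$

**Proof of Theorem 2.** By Lemma 2, $x_n\to x^*$, and hence $\bar x_n\to x^*$, almost surely. Assumptions 2.1 and 2.2 hold with $A=G$. Define $B_t^n$ and $M_n$ by (A1) and (A6) for this matrix.

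*Part 1.* Almost surely, $\sqrt n\,\bar\Delta_n+M_n\to0$.

*Proof.* Lemma 1 applies with $u_t=\xi_t+r_t$, where $r_t=R(x_{t-1})-G\Delta_{t-1}$. It gives

$$|\sqrt n\,\bar\Delta_n+M_n|\le\frac K{\sqrt n}\Big(1+\sum_{t=1}^n|r_t|\Big).$$

By (6) and Lemma 2, $\sum t^{-1/2}|r_t|<\infty$ a.s. So the right side tends to zero by Kronecker's lemma.

*Part 2.* The disturbances satisfy Assumptions 2.3, 2.4, and 2.5(a).

*Proof.* Since $x_t\to x^*$, inequality (7) gives Assumption 2.3, and $E_{t-1}|\zeta_t|^2\to0$ a.s. Assumption 2.4 then follows from

$$|\xi_t|^2\mathbf 1(|\xi_t|>2C)\le4|\xi_t(0)|^2\mathbf 1(|\xi_t(0)|>C)+4|\zeta_t|^2.$$

For Assumption 2.5(a), write

$$\xi_t\xi_t^T-\xi_t(0)\xi_t(0)^T=\xi_t\zeta_t^T+\zeta_t\xi_t^T-\zeta_t\zeta_t^T.$$

The conditional expectation of the right side tends to zero a.s. by the Cauchy–Schwarz inequality.

Part 1 of the proof of Theorem 1 now gives $M_n\xrightarrow{D}N(0,V)$, and the theorem follows. $\square$

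**Proof of Proposition 3.**

*Part 1.* Example for (a).

Let $A=\operatorname{diag}(1,3)$, $b=0$, $\gamma=1$, and $x_0=(0,2)^T$. Let all coordinates of the $\xi_t$ be independent symmetric signs. The second coordinate $z_t$ of $x_t$ obeys $z_t=-2z_{t-1}-\xi_t^{(2)}$, so $|z_t|\ge2^t+1$ by induction. Since $3n\bar z_n=z_0-z_n-\sum_{t\le n}\xi_t^{(2)}$, we have $|\bar z_n|\to\infty$.

In the other two examples $N=1$, $x^*=0$, $U(x)=x^2$, $G=1$, $\lambda=1$, and $\zeta_t=0$.

*Part 2.* Example for (b).

Let the $\xi_t$ be independent symmetric signs, and choose rational $\gamma_t>0$ with $1/\gamma_t-t^{2/3}\to0$. The sets $Q_k=\mathbb Q+2^{-k}\sqrt2$, $k\ge0$, are disjoint. Put

$$R(x)=2^{-k-1}\sqrt2/\gamma_{k+1}\qquad\text{for }x\in Q_k,\ x>1,$$

and $R(x)=x$ elsewhere. The exceptional values are positive and bounded, so Assumptions 3.1–3.4 and 3.5(b) hold.

Start from $x_0=a+\sqrt2$, where $a$ is a positive integer. As long as the preceding iterates exceed $1$, induction gives

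$$x_t=a+2^{-t}\sqrt2-\sum_{j=1}^t\gamma_j\xi_j\in Q_t.$$

For large $a$, Kolmogorov's inequality shows that $\sup_t|\sum_{j\le t}\gamma_j\xi_j|\le a-1$ with probability at least $1/2$. On that event $x_t>1$ for all $t$.

*Part 3.* Example for (c).

Let $R(x)=xe^{-x^8}$. Let the $\xi_t$ be independent and symmetric, with $P(|\xi_t|>u)=u^{-3}$ for $u\ge1$; their variance is finite. Put

$$\gamma_t=d_t^{-2/3},\qquad d_t=\min_{k\ge1}\big(k^{1/4}+|t-4^k|\big).$$

Since $d_t\to\infty$ and $|d_{t+1}-d_t|\le1$, condition (3) holds. For $s\ge1$, splitting the sum at $s/2$ and $2s$ gives

$$\sum_t(1+|t-s|)^{-2/3}t^{-1/2}\le Ks^{-1/6}.$$

Hence $\sum\gamma_tt^{-1/2}\le K\sum_k4^{-k/6}<\infty$. Thus Assumptions 3.1–3.4 and 3.5(a) hold.

Write $n=4^k$. For $n\le t\le2n$ we have $d_t=k^{1/4}+t-n$. Therefore $\gamma_n=k^{-1/6}$ and $\sum_{n<t\le2n}\gamma_t^2\le3k^{-1/12}$. Consider the event

$$H_k=\Big\{|x_n|>k^{1/6},\ \ \max_{n<t\le2n}\Big|\sum_{j=n+1}^t\gamma_j\xi_j\Big|\le1\Big\}\in\mathfrak F_{4n-1}.$$

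By symmetry, the first requirement has conditional probability at least $\frac12P(|\xi_n|>k^{1/3})=1/(2k)$ given $\mathfrak F_{n-1}$. The second is independent of $\mathfrak F_n$, and its probability tends to one by Kolmogorov's inequality. Hence $\sum_kP(H_k\,|\,\mathfrak F_{4^k-1})=\infty$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $H_k$ occur almost surely.

Now $\gamma_t\le1$ and $4^k\sup\{|R(x)|:|x|\ge k^{1/6}-2\}\to0$. So on $H_k$, for large $k$, induction gives $|x_t-x_n|\le2$ for $n\le t\le2n$. Consequently,

$$|2\bar x_{2n}-\bar x_n|=\Big|\frac1n\sum_{t=n}^{2n-1}x_t\Big|\ge k^{1/6}-2,$$

and the averages are almost surely unbounded. $\square$
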